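# The rate of asymptotic regularity of Tseng's algorithm with projection is logarithmic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider Tseng's algorithm for zeros of $\mathsf A+\mathsf B$ in Hilbert space, where $\mathsf A$ is maximally monotone, $\mathsf B$ is monotone and $\frac1\beta$-Lipschitz, and the step size $\gamma<\beta$ is constant. As in its original form, each iteration ends with the projection onto a closed convex set $\mathsf C$ containing a zero. In the absence of uniform monotonicity, Treusch and Kohlenbach obtained a rate of metastability for the residual $\|x_n-z_n\|$. We show that there is a full uniform rate of convergence, but no polynomial one. For fixed $\kappa=\gamma/\beta$ and initial distance at most $1$ to a zero in $\mathsf C$, the worst-case residual after $n$ steps lies between constant multiples of $(\log n)^{-\alpha-18}$ and $(\log n)^{-\alpha}$, where $\alpha=\frac12\log_2\frac{1+3\kappa^2}{4\kappa^2}>0$. In the examples for the lower bound, $\mathsf C$ is a proper linear subspace, $\mathsf B$ is a multiple of the projection onto a convex cone, and the dimension is finite but depends on $n$. We also give a single instance in $\ell^2$ whose residual is not $O(n^{-\delta})$ for any $\delta>0$.

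**Keywords:** Maximally monotone operators, Tseng's algorithm, asymptotic regularity, rates of convergence, metastability.

**Mathematics Subject Classification (2010):** 47H05, 47J25, 03F10, 90C60.

## 1 Introduction

Tseng's algorithm [11] approximates a zero of $\mathsf A+\mathsf B$ by two forward steps, a backward step and a projection onto a closed convex set $\mathsf C$ which is known to contain a zero. The projection makes use of prior information and keeps the iterates $x_n$ in a region where $\mathsf B$ is Lipschitz continuous. Progress is measured by the residual $\|x_n-z_n\|$, where $z_n$ is the result of the backward step.

In their proof-theoretic study of splitting algorithms, Treusch and Kohlenbach [10] treat the algorithm with the projection included. They obtain a rate of convergence for the residual from a modulus of uniform monotonicity ([10, Corollary 2.4]). Without such a modulus they get a rate of metastability ([10, Theorem 2.6]), since the residual need not be monotone. Their estimates show that only $O(\varepsilon^{-2})$ residuals exceed $\varepsilon$, but do not locate the last of these. We ask how late it can occur, and what the projection step has to do with this.

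It turns out that the last such index can be bounded in terms of $\varepsilon$, $\gamma/\beta$ and the initial distance to a zero in $\mathsf C$ alone, by a bound which is exponential in a power of $1/\varepsilon$ (Theorem 2.4). The exponential cannot be avoided, however small the step size, even if $\mathsf C$ is a linear subspace and $\mathsf B$ is the gradient of a smooth convex function (Theorem 3.1 and Corollary 3.5). In terms of the residual, the upper and the lower bound are negative powers of $\log n$. Their exponents differ by less than $18$, and both are $\log_2(\beta/\gamma)+O(1)$ as $\gamma/\beta\to0$. We do not determine the exact exponent.

The related work known to us mostly concerns the case $\mathsf C=\mathcal H$. There the algorithm is an instance of the hybrid proximal extragradient method of Solodov and Svaiter [8], and the best of the first $n$ residuals is $O(n^{-1/2})$, see Monteiro and Svaiter [6]. For the extragradient method for variational inequalities, this order also holds for the last iterate [2]. Upadhyaya, Latafat and Giselsson [12] prove such a result by a descent inequality and show that this inequality fails for Tseng's method. The last-iterate rate of Tseng's method is listed as open in [9]. Our upper bound holds for every $\mathsf C$. Our lower bound uses the projection in an essential way, and we make no claim about the optimal order for $\mathsf C=\mathcal H$.

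### 1.1 Basic Notions and Propositions

Throughout, $\mathcal H$ is a real Hilbert space, $0\in\mathbb N$ and $r_+:=\max\{r,0\}$. We write $J_{\mathsf A}:=(\mathsf{Id}+\mathsf A)^{-1}$, so that $z\in J_{\mathsf A}y$ iff $y-z\in\mathsf Az$. The metric projection $P_{\mathsf C}$ onto a nonempty closed convex set is monotone and nonexpansive. The polar of a cone $Q$ is $Q^\ominus:=\{y:\forall q\in Q\,(\langle y,q\rangle\le0)\}$. We use the following standard facts.

**Proposition 1.1** (see [1])**.**

(i) *Every monotone operator has a maximally monotone extension.*

(ii) *If $\mathsf A$ is monotone, then $J_{\mathsf A}$ is single-valued and nonexpansive on its domain. This domain is $\mathcal H$ iff $\mathsf A$ is maximally monotone.*

(iii) *If $\mathsf A$ is maximally monotone and $\mathsf B:\mathcal H\to\mathcal H$ is monotone and continuous, then $\mathsf A+\mathsf B$ is maximally monotone.*

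(iv) *For a closed convex cone $Q$, we have $P_Qy=q$ iff $q\in Q$, $y-q\in Q^\ominus$ and $\langle q,y-q\rangle=0$.*

## 2 Tseng's Splitting Algorithm without Uniform Monotonicity

We work in the setting of [10, Theorem 2.6].

**Definition 2.1.** *An* instance *consists of a closed convex set $\mathsf C\subseteq\mathcal H$, a point $x_0\in\mathsf C$, numbers $0<\gamma<\beta$, a maximally monotone operator $\mathsf A$, and a monotone operator $\mathsf B$ which is single-valued and $\frac1\beta$-Lipschitz on $\mathsf C\cup\mathsf{dom}(\mathsf A)$, such that $\mathsf C\cap\mathsf{zer}(\mathsf A+\mathsf B)\ne\emptyset$. Its iterates are*
$$z_n=J_{\gamma\mathsf A}(x_n-\gamma\mathsf Bx_n),\qquad x_{n+1}=P_{\mathsf C}(z_n+\gamma\mathsf Bx_n-\gamma\mathsf Bz_n).$$

For the rest of this section we fix an instance, a point $x\in\mathsf C\cap\mathsf{zer}(\mathsf A+\mathsf B)$, and numbers $d>0$ and $\kappa\in(0,1)$ with $\|x_0-x\|\le d$ and $\gamma/\beta\le\kappa$. We put
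$$p_i:=x_i-z_i,\qquad b_i:=\gamma(\mathsf Bx_i-\mathsf Bz_i),\qquad s_i:=\|p_i\|,$$
so that $\|b_i\|\le\kappa s_i$.

The estimate (2.2.2) below is the usual Fejér inequality (see [1, (26.71)]). The same computation also compares two iterates.

**Lemma 2.2.** *For all $i,j\in\mathbb N$,*
$$\|x_{i+1}-x_i\|\le2s_i,\tag{2.2.1}$$
$$\|x_{i+1}-x\|^2\le\|x_i-x\|^2-(1-\kappa^2)s_i^2,\tag{2.2.2}$$
$$\|x_{i+1}-x_{j+1}\|^2\le\|x_i-x_j\|^2+\|b_i-b_j\|^2-\|p_i-p_j\|^2.\tag{2.2.3}$$

*Proof.* Let $w_i:=p_i-b_i$. Then $w_i\in\gamma(\mathsf A+\mathsf B)z_i$ and $x_{i+1}=P_{\mathsf C}(x_i-w_i)$. Since $x_i\in\mathsf C$, this gives (2.2.1).

Write $\Delta$ for the difference of the terms with indices $i$ and $j$. Then
$$\|x_{i+1}-x_{j+1}\|^2\le\|\Delta z+\Delta b\|^2=\|\Delta z+\Delta p\|^2-2\langle\Delta z,\Delta w\rangle+\|\Delta b\|^2-\|\Delta p\|^2.$$
Here $\Delta z+\Delta p=x_i-x_j$ and $\langle\Delta z,\Delta w\rangle\ge0$, which proves (2.2.3). Replacing $(x_j,x_{j+1},z_j,p_j,b_j,w_j)$ by $(x,x,x,0,0,0)$ yields (2.2.2). □

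By (2.2.2),
$$\sum_{i\in\mathbb N}s_i^2\le\frac{d^2}{1-\kappa^2}.\tag{2.2.4}$$
Since $\|b_i-b_j\|\le\kappa(s_i+s_j)$ and $\|p_i-p_j\|\ge|s_i-s_j|$, the estimate (2.2.3) has the two consequences
$$\|x_{i+1}-x_{j+1}\|^2\le\|x_i-x_j\|^2+2\kappa^2(s_i^2+s_j^2),\tag{2.2.5}$$
$$\|x_{i+1}-x_{j+1}\|^2\le\|x_i-x_j\|^2-(1-\kappa^2)s_i^2+4s_is_j.\tag{2.2.6}$$
By (2.2.4) and (2.2.5), $(x_n)$ is almost nonexpansive in the sense of Djafari Rouhani [4]. What matters below is that the errors in (2.2.5) are themselves residuals.

### 2.1 Constructing a Rate of Convergence

Fix $n$. For $1\le N\le n+1$ let
$$E(N):=\sum_{i=n-N+1}^ns_i^2.$$
The next lemma shows that a fixed fraction of $E(N)$ lies outside the last roughly $\sqrt N$ terms.

**Lemma 2.3.** *Let $h\ge2$ and $k\ge1$ be integers with $N:=h^6k^2\le n+1$. Then*
$$(1+3\kappa^2)E(k)\le\Big(4\kappa^2+\frac8h\Big)E(N).$$

*Proof.* Let $m:=n-k+1$, $I:=\{m,\dots,n\}$ and $I':=\{n-N+1,\dots,m-1\}$. The translates $I-k,I-2k,\dots,I-h^2k$ are disjoint subsets of $I'$. Hence there is a $j$ with $k\le j\le h^2k$ and
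$$\sum_{i\in I}s_{i-j}^2\le E(N)/h^2.$$
Put $D(i):=\|x_i-x_{i-j}\|^2$ for $i\ge j$. We sum (2.2.6) for the pairs $(i,i-j)$ with $i\in I$. Using $D(n+1)\ge0$, the Cauchy-Schwarz inequality and $E(k)\le E(N)$, we get
$$(1-\kappa^2)E(k)\le D(m)+\frac4hE(N).\tag{2.3.1}$$

Since $|I'|=N-k\ge h^2k(h^4k-1)$, the set $I'$ contains at least $h^4k/2$ disjoint intervals of length $j$. On one of them, say $\{t-j,\dots,t-1\}$, the sum of the $s_i^2$ is at most $2E(N)/(h^4k)$. By (2.2.1),
$$D(t)\le4j\sum_{i=t-j}^{t-1}s_i^2\le\frac8{h^2}E(N)\le\frac4hE(N).$$
For $t\le i<m$, both $i$ and $i-j$ lie in $I'$. Summing (2.2.5) over these pairs gives
$$D(m)\le\frac4hE(N)+4\kappa^2\big(E(N)-E(k)\big).$$
Together with (2.3.1) this proves the lemma. □

**Theorem 2.4.** *For every instance with $\gamma/\beta\le\kappa<1$ and $\|x_0-x\|\le d$, where $x\in\mathsf C\cap\mathsf{zer}(\mathsf A+\mathsf B)$ and $d>0$, we have*
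$$\forall n\ge2\ \Big(\|x_n-z_n\|<c\,d\,(\log_2n)^{-\alpha}\Big),$$
*where*
$$\alpha:=\frac12\log_2\frac{1+3\kappa^2}{4\kappa^2}>0,\qquad\nu:=\Big\lceil\log_2\frac4{\kappa^2}\Big\rceil,\qquad c:=\frac{2\,(12(\nu+1))^\alpha}{\sqrt{1-\kappa^2}}.$$
*In particular,*
$$\forall\varepsilon>0\ \forall n\ge\varphi(\varepsilon,d,\kappa)\ \big(\|x_n-z_n\|<\varepsilon\big),\quad\text{where }\ \varphi(\varepsilon,d,\kappa):=\Big\lceil2^{(cd/\varepsilon)^{1/\alpha}}\Big\rceil.$$

*Proof.* Let $h_l:=2^{\nu+l}$, $k_0:=1$ and $k_{l+1}:=h_l^6k_l^2$. By induction,
$$\log_2k_l=6\big((\nu+1)(2^l-1)-l\big).$$
Let $L\in\mathbb N$ be maximal with $6(\nu+1)(2^L-1)\le\log_2n$. Then $k_L\le n$ and $\log_2n<12(\nu+1)2^L$.

Since $2/(\kappa^2h_l)\le2^{-l-1}$, Lemma 2.3 gives
$$E(k_l)\le4^{-\alpha}(1+2^{-l-1})E(k_{l+1})\qquad(l<L).$$
The product of the factors $1+2^{-l-1}$ is less than $4$. Hence, by (2.2.4),
$$s_n^2=E(k_0)<4\cdot4^{-\alpha L}\frac{d^2}{1-\kappa^2}.$$
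The claim follows from $2^{-L}<12(\nu+1)/\log_2n$. □

**Corollary to the proof:** Theorem 2.4 holds for all sequences with $x_0\in\mathsf C$, $x_{i+1}=P_{\mathsf C}(x_i-w_i)$, $w_i\in\mathsf Mz_i$ and $\|x_i-z_i-w_i\|\le\kappa\|x_i-z_i\|$, where $\mathsf M$ is any monotone operator with a zero $x\in\mathsf C$.

**Remark 2.5.** If $\mathsf B:\mathcal H\to\mathcal H$ is affine and $\frac1\beta$-Lipschitz, the rate is polynomial for every $\mathsf C$. Indeed, then $\|b_i-b_j\|\le\kappa\|p_i-p_j\|$, so $\|x_{i+1}-x_i\|$ is nonincreasing by (2.2.3). By (2.2.1) and (2.2.4), $\|x_{n+1}-x_n\|^2\le4d^2/((1-\kappa^2)(n+1))$. As in [3, Theorem 2.1], we bound the decrease in (2.2.2) by $2d\|x_{n+1}-x_n\|$ and obtain
$$s_n\le2d(1-\kappa^2)^{-3/4}(n+1)^{-1/4}.$$

## 3 Slow Instances of Tseng's Splitting Algorithm

We now show that the repeated passage from $N$ to $\sqrt N$, at the price of a constant factor each time, can actually take place. In this section $\kappa\in(0,1)$ is fixed and
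$$\alpha':=17+\log_2(1/\kappa).$$
Note that $\alpha'<\alpha+18$.

**Theorem 3.1.** *For every $n\ge2$ and $d>0$ there is an instance in a finite-dimensional space with $\gamma/\beta=\kappa$ such that*

(i) *$\mathsf C$ is a proper linear subspace and $\mathsf B=\beta^{-1}P_Q$ for a closed convex cone $Q$,*

(ii) *$\mathsf A+\mathsf B$ is maximally monotone, $0\in\mathsf{zer}(\mathsf A+\mathsf B)$ and $\|x_0\|\le d$,*

(iii) $\displaystyle\|x_n-z_n\|\ge\frac d{24}\,(2\log_2n)^{-\alpha'}.$

The iterates depend only on $\gamma\mathsf A$ and $\gamma\mathsf B$, so we take $\gamma=1$ and $\beta=1/\kappa$.

Informally, the construction works as follows. The projection erases the part of the update which is normal to $\mathsf C$, so the residual can be much larger than the step. A large residual allows $\mathsf Bx_i-\mathsf Bz_i$ to be large, and this lets the iteration be slightly expansive. We use a residual spread over the last $T$ steps to build up a travelling wave of width about $\sqrt T$. The wave reaches an absorbing boundary during the last $\sqrt T$ steps, and the energy lost there sustains the residual of the next stage.

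### 3.1 Realizing a Prescribed Orbit

As is customary in performance estimation (see e.g. [7]), we obtain $\mathsf A$ by extending a finite monotone set. For Hilbert spaces $U,Y$, define a quadratic form on $U\times U\times Y\times Y$ by
$$\Gamma(u,u^+,f,f^+):=\langle u-u^+,u^+\rangle+\Big\langle f-f^+,f^+-\frac\kappa4f\Big\rangle+\frac{\kappa^2}{128}\|f\|^2.$$
It is additive with respect to orthogonal sums of the underlying spaces.

**Lemma 3.2.** *Let $U,Y$ be finite-dimensional, let $u_i\in U$ and $f_i\in Y$ for $0\le i\le n+1$, and let $t_i\ge\max\{\|f_i\|,\|f_{i+1}\|\}$ for $0\le i\le n$. Put $\omega_i:=(u_i,u_{i+1},f_i,f_{i+1})$ for $0\le i\le n$, as well as $\omega_{-1}:=0$ and $t_{-1}:=0$. Assume that*
$$\forall i,j\in\{-1,\dots,n\}\ \Big(\Gamma(\omega_i-\omega_j)\ge5(t_i-t_j)^2\Big).\tag{3.2.1}$$
*Then there is an instance with $\gamma=1$ and $\beta=1/\kappa$ which satisfies Theorem 3.1(i), and for which $\mathsf A+\mathsf B$ is maximally monotone, $0\in\mathsf{zer}(\mathsf A+\mathsf B)$, $\|x_0\|=\|(u_0,f_0)\|$ and $\|x_n-z_n\|\ge t_n$.*

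*Proof.* Let $\mathcal H:=U\times Y\times Y\times\mathbb R$ and
$$\mathsf C:=U\times Y\times\{0\}\times\{0\},\qquad Q:=\{(0,g,g,r):\sqrt2\|g\|\le r\},\qquad\mathsf B:=\kappa P_Q.$$
Then $Q^\ominus=\{(u,g,g',r):\|g+g'\|\le-\sqrt2\,r\}$, and Proposition 1.1(iv) gives
$$\mathsf B(u,f,0,0)=\kappa\Big(0,\frac f4,\frac f4,\frac{\|f\|}{\sqrt8}\Big).$$
For $-1\le i\le n$, write $\omega_i=(u_i,u_i^+,f_i,f_i^+)$ and define
$$x_i:=(u_i,f_i,0,0),\qquad z_i:=\Big(u_i^+,\ f_i^+-\frac\kappa4f_i,\ -\frac\kappa8f_i,\ -t_i\Big).$$
Since $\|f_i^+-\frac{3\kappa}8f_i\|\le\frac{11}8t_i\le\sqrt2\,t_i$, we have $z_i\in Q^\ominus$ and so $\mathsf Bz_i=0$. Therefore
$$P_{\mathsf C}(z_i+\mathsf Bx_i-\mathsf Bz_i)=(u_i^+,f_i^+,0,0).\tag{3.2.2}$$
Next let
$$a_i:=x_i-\mathsf Bx_i-z_i=\Big(u_i-u_i^+,\ f_i-f_i^+,\ -\frac\kappa8f_i,\ t_i-\frac\kappa{\sqrt8}\|f_i\|\Big).$$
With $\Delta$ as before,
$$\langle\Delta a,\Delta z\rangle=\Gamma(\Delta\omega)+\frac{\kappa^2}{128}\|\Delta f\|^2-(\Delta t)^2+\frac\kappa{\sqrt8}\,\Delta t\,\big(\|f_i\|-\|f_j\|\big).$$
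The last term is at least $-\frac{\kappa^2}{128}\|\Delta f\|^2-4(\Delta t)^2$. By (3.2.1), the set $\{(z_i,a_i):-1\le i\le n\}$ is thus monotone. Let $\mathsf A$ be a maximally monotone extension of it.

The index $-1$ gives $0\in\mathsf A0$, and we have $\mathsf B0=0$. Moreover, $J_{\mathsf A}(x_i-\mathsf Bx_i)=z_i$. By (3.2.2), the $x_i,z_i$ with $0\le i\le n$ are the iterates of the algorithm started at $x_0$. The last coordinate of $x_n-z_n$ is $t_n$, and $\mathsf A+\mathsf B$ is maximally monotone by Proposition 1.1(iii). □

### 3.2 Constructing the Orbit

Let $\tau\ge2$ be an even integer and $T:=\tau^2$. Let $V\subseteq\ell^2(\mathbb N)$ consist of the sequences which vanish for $k\ge T/4+6\tau$. On $V$ we consider the shift $(Sv)(k):=v(k+1)$ and the operators
$$G:=\tfrac14(\mathsf{Id}-S),\qquad W:=\mathsf{Id}-G=\tfrac34\mathsf{Id}+\tfrac14S.$$
Then $\|W\|\le1$. From $\|Sv\|^2=\|v\|^2-v(0)^2$ we get
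$$\langle Gv,v\rangle=2\|Gv\|^2+\tfrac18v(0)^2.\tag{$*$}$$

**Lemma 3.3.** *There is a $\psi_0\in V$ such that the vectors $\psi_m:=W^m\psi_0$ satisfy*

(i) *$\|\psi_m\|\le1$ and $\|\psi_m-\psi_{m'}\|\le|m-m'|/\tau$ for all $m,m'\in\mathbb N$,*

(ii) $0\le\psi_0(0)\le\psi_1(0)\le\dots\le\psi_T(0)$,

(iii) *$\psi_{m+1}(0)-\psi_m(0)\ge\frac1{40}\tau^{-3/2}$ for $T-\tau-1\le m\le T$.*

*Proof.* Put $\mu:=\frac18\tau^{-3/2}$, $k^*:=T/4+2\tau$ and
$$\psi_0(k):=\mu\,(4\tau-|k-k^*|)_+.$$
Then $\|\psi_0\|^2\le\mu^2(4\tau)^3=1$ and $\|G\psi_0\|^2\le8\tau\mu^2/16\le\tau^{-2}$. As $\psi_m-\psi_{m+1}=W^mG\psi_0$, this proves (i).

Let $X_m$ be binomially distributed with parameters $m$ and $\frac14$. Then $\psi_m(0)=\mathbb E\,\psi_0(X_m)$ and
$$\psi_{m+1}(0)-\psi_m(0)=\frac\mu4\,\mathbb E\,g(X_m),\qquad\text{where }\ g(k):=\frac{\psi_0(k+1)-\psi_0(k)}\mu.$$
We have $|g|\le1$, and $g(k)=1$ for $T/4-2\tau\le k<T/4+2\tau$.

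If $T-\tau-1\le m\le T$, then $|m/4-T/4|\le\tau/2$. Chebyshev's inequality gives
$$\mathbb P\big(g(X_m)\ne1\big)\le\mathbb P\big(|X_m-m/4|\ge3\tau/2\big)\le\frac{3T/16}{9T/4}=\frac1{12}.$$
Hence $\mathbb E\,g(X_m)\ge\frac56$, which implies (iii).

For (ii), let $0\le m\le T$. The likelihood ratio
$$\rho(k):=\frac{\mathbb P(X_m=k)}{\mathbb P(X_T=k)}=\Big(\frac34\Big)^{m-T}\binom mk\Big/\binom Tk,$$
extended by $0$ for $k>T$, is nonincreasing in $k$. Since $g(k)\ge0$ for $k<k^*$ and $g(k)\le0$ for $k\ge k^*$, we have $\rho(k)g(k)\ge\rho(k^*)g(k)$ for all $k$. Thus
$$\mathbb E\,g(X_m)=\mathbb E\big(\rho(X_T)g(X_T)\big)\ge\rho(k^*)\,\mathbb E\,g(X_T)\ge0.\qquad\square$$

The next lemma describes one stage. It uses a sequence $(t_m)$ which rises during about $T$ steps, and it provides the margin needed for a sequence $(t'_m)$ which rises during about $\tau$ steps.

**Lemma 3.4.** *Let $\sigma>0$ and $\sigma':=2^{-17}\kappa\tau^{3/2}\sigma$. For $m\in\mathbb Z$ put*
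$$t_m:=\sigma(m+1)_+,\qquad t'_m:=\sigma'(m-T+\tau+1)_+.$$
*There are $u_m,f_m\in V$ $(m\in\mathbb Z)$ which vanish for $m\le0$ and satisfy $\|f_m\|,\|f_{m+1}\|\le t_m$, such that for $\omega_m:=(u_m,u_{m+1},f_m,f_{m+1})$*
$$\forall m,m'\le T\ \Big(\Gamma(\omega_m-\omega_{m'})\ge8(t'_m-t'_{m'})^2-3(t_m-t_{m'})^2\Big).$$

*Proof.* Let $\theta:=\kappa/(8\tau)$, $\lambda_0:=0$ and $\lambda_{m+1}:=(1-\frac1T)\lambda_m+\theta\sigma m$. For $m\ge0$ define
$$u_m:=\lambda_m\psi_m,\qquad f_m:=\sigma m\psi_m,\qquad v_m:=\lambda_{m+1}\psi_m,\qquad\eta_m:=\sigma\psi_{m+1}.$$
For $m<0$ let all four vectors be $0$. The norm bounds follow from Lemma 3.3(i). For all $m\in\mathbb Z$,
$$v_m=\Big(1-\frac1T\Big)u_m+\theta f_m,\qquad u_{m+1}=Wv_m,\qquad f_{m+1}=Wf_m+\eta_m.$$
Fix $m'<m\le T$. Let $\Delta$ denote the difference of the terms with indices $m$ and $m'$, and write $\Delta\omega=(\Delta u,\Delta u^+,\Delta f,\Delta f^+)$.

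**Claim 1:** $\langle\Delta u-\Delta u^+,\Delta u^+\rangle+\frac{\kappa^2}{128}\|\Delta f\|^2\ge\frac18(\Delta v(0))^2$.

Put $e:=\Delta u-\Delta v=\frac1T\Delta u-\theta\Delta f$, so that $\Delta v=(T-1)e+T\theta\Delta f$. By $(*)$ and $T\ge4$,
$$\begin{aligned}
\langle\Delta u-\Delta u^+,\Delta u^+\rangle&=\langle e+G\Delta v,\ \Delta v-G\Delta v\rangle\\
&=\langle e,\Delta v\rangle-\langle e,G\Delta v\rangle+\|G\Delta v\|^2+\tfrac18(\Delta v(0))^2\\
&\ge\big(T-\tfrac54\big)\|e\|^2+T\theta\langle e,\Delta f\rangle+\tfrac18(\Delta v(0))^2\\
&\ge-\tfrac12T\theta^2\|\Delta f\|^2+\tfrac18(\Delta v(0))^2.
\end{aligned}$$
As $\frac12T\theta^2=\kappa^2/128$, Claim 1 follows.

**Claim 2:** $\langle\Delta f-\Delta f^+,\Delta f^+-\frac\kappa4\Delta f\rangle\ge-3(\Delta t)^2$.

We have $\Delta f-\Delta f^+=G\Delta f-\Delta\eta$. Using $(*)$, $\frac34\le1-\frac\kappa4\le1$ and $\|y-y'\|^2\le\frac32\|y\|^2+3\|y'\|^2$, we see that the left-hand side equals
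$$\Big(1-\frac\kappa4\Big)\langle G\Delta f-\Delta\eta,\Delta f\rangle-\|G\Delta f-\Delta\eta\|^2\ \ge\ -\|\Delta\eta\|\,\|\Delta f\|-3\|\Delta\eta\|^2.$$
It remains to bound $R:=\|\Delta\eta\|\,\|\Delta f\|+3\|\Delta\eta\|^2$.

- If $m<0$, then $R=0$.
- If $m'<0\le m$, then $\|\Delta\eta\|\le\sigma$, $\|\Delta f\|\le\sigma m$ and $\Delta t=\sigma(m+1)$. So $R\le\sigma^2(m+3)\le3(\Delta t)^2$.
- If $m'\ge0$, then $\Delta t=\sigma(m-m')$. By Lemma 3.3(i), $\|\Delta\eta\|\le\Delta t/\tau$ and $\|\Delta f\|\le(1+m'/\tau)\Delta t\le(1+\tau)\Delta t$. So $R\le(\frac32+\frac34)(\Delta t)^2$.

This proves Claim 2.

**Claim 3:** $\Delta v(0)\ge8\Delta t'\ge0$.

For $i\ge0$ we have
$$\lambda_{i+1}=\theta\sigma\sum_{j=0}^i\Big(1-\frac1T\Big)^j(i-j),$$
which is nondecreasing in $i$. By Lemma 3.3(ii), $v_i(0)$ is therefore nondecreasing for $i\le T$.

Let $T-\tau-1\le i<T$. Then $T/2\le i+1\le T$, and $(1-\frac1T)^T\ge\frac14$ gives $\lambda_{i+2}\ge\theta\sigma T^2/32=\kappa\tau^3\sigma/256$. By Lemma 3.3(iii),
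$$v_{i+1}(0)-v_i(0)\ge\lambda_{i+2}\big(\psi_{i+1}(0)-\psi_i(0)\big)\ge\frac{\kappa\tau^{3/2}\sigma}{10240}\ge8\sigma'.$$
The increment $t'_{i+1}-t'_i$ is $\sigma'$ for these $i$, and it is $0$ for $i<T-\tau-1$. Summing over $m'\le i<m$ proves Claim 3.

The lemma follows by adding Claims 1 and 2 and then using Claim 3. □

*Proof of Theorem 3.1.* Replacing $\mathsf A$ by $d\,\mathsf A(\cdot/d)$ and $x_0$ by $dx_0$ multiplies all iterates by $d$, since $P_Q$ and $P_{\mathsf C}$ are positively homogeneous. So we may assume $d=1$.

Suppose first that $n=T_L$ for some $L\in\mathbb N$, where $T_l:=2^{2^l}$. For $0\le l\le L$ and $-1\le i\le n$ put
$$\sigma_l:=\frac1{24}(2^{-17}\kappa)^{L-l}\,T_l^{-3/2},\qquad t^l_i:=\sigma_l\,(i-n+T_l+1)_+.$$
For $1\le l\le L$, apply Lemma 3.4 with $\tau=T_{l-1}$, $T=T_l$ and $\sigma=\sigma_l$. Then $\sigma'=\sigma_{l-1}$. Substituting $m=i-n+T_l$, we obtain vectors $u_i^l,f_i^l$ in a finite-dimensional space $V_l$ which vanish for $i\le0$. They satisfy $\|f_i^l\|,\|f_{i+1}^l\|\le t_i^l$, and the associated quadruples satisfy
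$$\Gamma(\omega_i^l-\omega_j^l)\ge8(t_i^{l-1}-t_j^{l-1})^2-3(t_i^l-t_j^l)^2\qquad(-1\le i,j\le n).\tag{3.1.1}$$

The longest stage $l=L$ is supplied by one further real coordinate. Let $\xi_i:=(1-\frac1{2n})^i$ for $i\ge0$, $\xi_{-1}:=0$ and
$$\omega_i^*:=\big(\xi_i,(1-\tfrac1{2n})\xi_i,0,0\big).$$
For $0\le i\le n$ we have $\xi_i\ge\frac12$. Hence $|\xi_i-\xi_j|\ge|i-j|/(4n)$ for $-1\le i,j\le n$. As $t_i^L=(i+1)/(24n^{3/2})$, it follows that
$$\Gamma(\omega_i^*-\omega_j^*)\ge\frac{(\xi_i-\xi_j)^2}{4n}\ge\frac{(i-j)^2}{64n^3}\ge8(t_i^L-t_j^L)^2.\tag{3.1.2}$$

Now let $Y:=V_1\times\dots\times V_L$ and $U:=\mathbb R\times Y$, and put
$$u_i:=(\xi_i,u_i^1,\dots,u_i^L),\qquad f_i:=(f_i^1,\dots,f_i^L),\qquad t_i:=\Big(\sum_{l=0}^L(t_i^l)^2\Big)^{1/2}.$$
Then $\|f_i\|,\|f_{i+1}\|\le t_i$. All the quadruples $\omega_{-1}^*,\omega_{-1}^l$ vanish, and so does $t_{-1}$. Adding (3.1.2) and the inequalities (3.1.1) gives
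$$\Gamma(\omega_i-\omega_j)\ge5\sum_{l=0}^L(t_i^l-t_j^l)^2\ge5(t_i-t_j)^2.$$
Lemma 3.2 yields an instance with $\|x_0\|=1$ and
$$\|x_n-z_n\|\ge t_n^0=3\sigma_0\ge\frac1{24}(2^{-17}\kappa)^L=\frac1{24}(2^L)^{-\alpha'}.$$

For general $n\ge2$, let $L$ be minimal with $n\le T_L$, so that $2^L<2\log_2n$. We take the instance just constructed and restart it at its iterate with index $T_L-n$. By (2.2.2), this iterate has norm at most $1$. □

**Corollary 3.5.** *Let $d>0$ and $0<\varepsilon\le2^{-\alpha'}d/24$. Suppose that $N\in\mathbb N$ satisfies $\forall n\ge N\,(\|x_n-z_n\|<\varepsilon)$ for all instances with $\gamma/\beta=\kappa$ whose starting point is within distance $d$ of a zero in $\mathsf C$. Then*
$$\log_2N\ge\frac12\Big(\frac d{24\varepsilon}\Big)^{1/\alpha'}.$$

*Proof.* Call the right-hand side $r$, so that $r\ge1$. Theorem 3.1 with $n:=\lfloor2^r\rfloor$ gives an instance with $\|x_n-z_n\|\ge\varepsilon$. Hence $N\ge n+1>2^r$. □

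**Corollary 3.6.** *There is an instance in $\ell^2$ with $\gamma/\beta=\kappa$, $\mathsf C$ a closed linear subspace and $\mathsf B=\beta^{-1}P_Q$ for a closed convex cone $Q$, such that*
$$\limsup_{n\to\infty}\ (\log n)^{\alpha'+1}\|x_n-z_n\|>0.$$

*Proof.* For $L\ge1$, take the instance of Theorem 3.1 with $n=T_L$, $d=2^{-L}$ and $\gamma=1$. Form the Hilbert direct sum of these spaces, with operators, sets and starting point defined componentwise. The resolvents of the components are nonexpansive and fix $0$, so their product is defined on the whole sum. By Proposition 1.1(ii), the product operator $\mathsf A$ is maximally monotone. The algorithm acts componentwise. At $n=T_L$, the residual is therefore at least
$$\frac{2^{-L}}{24}(2^{L+1})^{-\alpha'}=\frac{2^{-\alpha'}}{24}(\log_2n)^{-\alpha'-1}.\qquad\square$$

**Remark 3.7.** In these instances, $\mathsf B$ is $\beta$-cocoercive and is the gradient of the convex function $\frac1{2\beta}\mathrm{dist}(\cdot,Q^\ominus)^2$. The forward-backward algorithm with the same operators and step size has residual $O(n^{-1/2})$ by [10, Theorem 3.2]. The operator $\mathsf B$ cannot be taken to be affine, by Remark 2.5.

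### 3.3 Discussion of the Results (for logicians)

The usual proof of $x_n-z_n\to0$ appeals to the convergence of the monotone sequence $(\|x_n-x\|)$. The quantitative content of this principle is in general only a rate of metastability (see [5]), which accounts for the form of [10, Theorem 2.6]. The proof of Theorem 2.4 avoids the principle. It uses (2.2.2) only to bound finite sums, and otherwise relies on finite pigeonhole arguments and on (2.2.3). The latter applies the monotonicity of $\mathsf A+\mathsf B$ to pairs of iterates, whereas the usual proof applies it only to an iterate and a zero.

The data in [10] include integers $\mathsf k,\mathsf b\ge1$ with $\gamma\le\beta-1/\mathsf k$ and $\beta\le\mathsf b$. We may then take $\kappa:=1-1/(\mathsf{kb})$. So Theorem 2.4 gives a computable rate of convergence in the data $\mathsf d,\mathsf k,\mathsf b$ of the rate of metastability. It needs neither a modulus of uniform monotonicity nor a bound on $\|x_0-z_0\|$.

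The two forms of convergence are nevertheless far apart in size. By (2.2.4), at most $d^2/((1-\kappa^2)\varepsilon^2)$ indices have a residual of at least $\varepsilon$, and for a constant counterfunction the bound of [10, Theorem 2.6] is polynomial in $1/\varepsilon$. By Corollary 3.5, the last of these indices can be exponential in a power of $1/\varepsilon$. Thus no analysis of any proof can produce a polynomial uniform rate of convergence in the generality of Definition 2.1.
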